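\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dt}{\Delta t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Sharp Pointwise Error Bounds for POD with Difference Quotients for Autonomous Linear Dissipative Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locke and Singler proposed computing the proper orthogonal decomposition (POD) from the first snapshot and the difference quotients alone. Their reduced order model error bounds concern the heat equation, and for the $L^2$ basis they involve Ritz projections of the discarded modes. We bound the error of the same method in terms of the POD singular values $\sigma_i$, for the backward Euler discretization of any finite dimensional linear system $u'+Au=f$ with $(Ax,x)\ge0$ that is either unforced or started from rest with constant forcing. With $r$ modes, the error at every time step is at most
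\[
C\Big(r\sum_{i=r+1}^{r+L}\sigma_i+\Big(r\sum_{i>r}\sigma_i^2\Big)^{1/2}+\varepsilon\Big),\qquad L=\lceil\log(2+T\|A\|)\rceil .
\]
Here $C$ depends only on the final time $T$, and $\varepsilon$ is the time step times a norm of the third difference quotients. No symmetry, coercivity, stabilization, or hypothesis on the modes is needed. Separate examples show that the factor $r$ in the first term and the order of $L$ cannot be improved. We also give a fixed unforced problem for which the squared error is not bounded by any multiple of $\sum_{i>r}\sigma_i^2+\dt^2$.
\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts a few modes from a computed trajectory, and Galerkin projection onto these modes gives a reduced order model (ROM). The number $r$ of modes is usually chosen by inspecting the POD singular values $\sigma_i$, or the eigenvalues $\lambda_i=\sigma_i^2$. These numbers measure how well the modes represent the data. A main goal of the numerical analysis of POD, beginning with Kunisch and Volkwein \cite{KV}, has been to show that they also measure the error of the ROM. See \cite{BI} for a survey.

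Difference quotients (DQs) of the snapshots play a central role in this program. Following Iliescu and Wang \cite{IW14}, Koc et al.\ \cite{Koc} showed that adding DQs to the data gives pointwise in time error bounds for the heat equation. Locke and Singler \cite{LS} then showed that all snapshots but the first can be removed from the data. For the $L^2$ basis, the leading term in the bounds of \cite{Koc,LS} for the squared $L^2$ error is
\[
\sum_{i>r}\lambda_i\|\varphi_i-\pi_r\varphi_i\|_{L^2}^2,
\]
where $\varphi_i$ are the modes and $\pi_r$ is the Ritz projection. A bound by a multiple of $\sum_{i>r}\lambda_i$, called optimal-I there, follows if the Ritz projections of the discarded modes are assumed to be uniformly bounded. Other analyses involve projection norms \cite{CGS}, gradients of the modes \cite{Singler}, or constants that depend on the system \cite{KO}. Later work treats second order schemes \cite{GJN2}, incompressible flows \cite{GJN1}, the wave equation \cite{JS}, parametric problems \cite{GGN}, and smooth data without DQs \cite{GN}. For convection-dominated equations the analysis has concentrated on stabilized ROMs \cite{IW13,Giere,ACR}.

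We consider the following question: \textit{Do the singular values control the pointwise error of the plain Galerkin ROM, with a constant that does not depend on the operator?} For autonomous linear dissipative equations that are unforced or started from rest, we show that they do, up to a time discretization term, and we determine the loss relative to the optimal-I bound.
\begin{itemize}
\item Theorem \ref{thm:main} proves the bound in the abstract for the fully discrete method of \cite{LS}. The constant is the same for heat, convection-diffusion, transport, and damped wave equations. In particular it is independent of the mesh and of the diffusion coefficient.
\item Theorem \ref{thm:sharp} shows that the error can be of order $r\sigma_{r+1}$ when only one mode is discarded, and that about $\log\|A\|$ discarded singular values can add up linearly. It also shows that optimal-I fails for a fixed dissipative problem with a smooth solution.
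\item Theorem \ref{thm:standard} addresses the comparison with standard POD raised in the conclusions of \cite{LS}. For unforced problems, the functional minimized in \cite{LS}, evaluated on the \emph{standard} POD space of the snapshots after the first, bounds the squared error of that ROM with constant $3+5T$. By Theorem \ref{thm:sharp}, no such bound holds on the space that minimizes the functional.
\end{itemize}
The bounds of \cite{Koc,LS} allow arbitrary forcing, and ours do not. However, a basis computed with constant forcing can be reused when that forcing is multiplied by a function of time (Corollary \ref{cor:inputs}).

Our starting point is that the DQs solve the homogeneous equation, so the Gramian of the data set of \cite{LS} satisfies a Lyapunov equation. This connects the method with balanced truncation \cite{Moore}, which is POD of an impulse response in the inner product of the observability Gramian \cite{Rowley}. On an infinite time interval, balanced truncation has the error bound of Enns \cite{Enns} and Glover \cite{Glover}, twice the sum of the neglected Hankel singular values. On a finite interval \cite{GJ} the Lyapunov equation contains a final time term of the wrong sign. The closest result we know is due to Redmann \cite{Redmann}, who handles this term by Gronwall's inequality. His constant is the exponential of a quadratic form in the inverse Gramian, and it is not bounded there in terms of $r$.

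As in \cite{Redmann}, we use energy estimates in inverse Gramian norms. We add two ingredients. Lemma \ref{lem:final} bounds the effect of the final time term by the effective dimension of the data, so that Gronwall's inequality is never used. Lemma \ref{lem:filter} replaces the POD truncation by a signed average of resolvents of the Gramian.

Section \ref{sec:pod} describes the equations and the POD problem, and Section \ref{sec:gramian} studies the Gramian. The ROM error bounds are in Section \ref{sec:rom}, and the examples proving their optimality are in Section \ref{sec:examples}.

\section{Proper Orthogonal Decomposition}\label{sec:pod}

Let $X$ be a finite dimensional real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We write $x\otimes x$ for the operator $y\mapsto(x,y)x$. Inequalities between symmetric operators are meant in the sense of quadratic forms. Fix $T>0$ and $N\ge3$, and put
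\[
M=N-1,\qquad \dt=T/M,\qquad \partial w^n=(w^{n+1}-w^n)/\dt .
\]
Throughout, $C$ denotes a positive constant that depends only on $T$.

\subsection{The Full Order Model}

Let $A:X\to X$ be linear and let $u^1,f\in X$. The snapshots are given by backward Euler:
\begin{equation}\label{eq:fom}
\partial u^n+Au^{n+1}=f,\qquad n=1,\ldots,M.
\end{equation}
Our standing assumptions are
\begin{equation}\label{eq:H}
(Ax,x)\ge0\quad\text{for all }x\in X,\qquad\text{and}\qquad f=0\ \text{ or }\ u^1=0.
\end{equation}
The first assumption implies that $S=(I+\dt A)^{-1}$ exists and $\|S\|\le1$.

For example, let $X\subset H_0^1(\Omega)$ be a finite element space with the $L^2$ inner product, and let
\begin{equation}\label{eq:cdr}
(Aw,\chi)=\nu(\nabla w,\nabla\chi)+(\mathbf{b}\cdot\nabla w+c_0w,\chi),\qquad \nu\ge0,\quad c_0-\tfrac12\nabla\cdot\mathbf{b}\ge0 .
\end{equation}
Then $(Aw,w)\ge\nu\|\nabla w\|^2$. Upwind discretizations of transport by a divergence-free field also satisfy the first assumption. So do wave equations, with or without damping, written as first order systems in the energy inner product.

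\begin{remark}
If $u^1$ and $f$ are both nonzero, then $u^n-u^1$ starts from rest with forcing $f-Au^1$. Theorem \ref{thm:main} applies to this centered trajectory. Its POD data are the DQs alone, and the ROM for $u^n$ evolves in an affine space through $u^1$.
\end{remark}

Define $v^n=f-Au^{n+1}$ for $0\le n\le M$. Then
\begin{equation}\label{eq:v}
v^n=\partial u^n,\qquad v^n-v^{n-1}=-\dt Av^n,\qquad v^n=Sv^{n-1}\qquad(1\le n\le M).
\end{equation}
The time discretization enters our bounds through
\begin{equation}\label{eq:eps}
\varepsilon=\dt\Big(\sum_{n=2}^{M}\dt\,\|A^2v^n\|^2\Big)^{1/2}\le\dt\,\sqrt T\,\|A^2(f-Au^1)\| .
\end{equation}
By \eqref{eq:v}, $A^2v^n=(v^n-2v^{n-1}+v^{n-2})/\dt^2$ is a third DQ of the trajectory. The last norm in \eqref{eq:eps} is $\|u'''(0)\|$, where $u'+Au=f$ and $u(0)=u^1$.

\subsection{POD with the First Snapshot and the Difference Quotients}

For a subspace $Y\subset X$ with orthogonal projection $\Pi_Y$, let
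\begin{equation}\label{eq:E}
\cE(Y)=\|u^1-\Pi_Yu^1\|^2+\sum_{n=1}^{M}\dt\,\|\partial u^n-\Pi_Y\partial u^n\|^2 .
\end{equation}
The method of \cite{LS} minimizes $\cE$ over subspaces of dimension $r$. The associated Gramian is
\begin{equation}\label{eq:W}
W=u^1\otimes u^1+\sum_{n=1}^{M}\dt\,v^n\otimes v^n .
\end{equation}
Let $\lambda_i=\sigma_i^2$ be its eigenvalues in decreasing order, with orthonormal eigenvectors $\varphi_i$. Let $s\le N$ be its rank, and set $\sigma_i=0$ for all $i>s$. We always take $1\le r<s$. A minimizer is $X_r=\spn\{\varphi_i\}_{i=1}^r$, and
\[
\cE(X_r)=\tau_r:=\sum_{i>r}\lambda_i .
\]
We write $\Pi_r$ for the orthogonal projection onto $X_r$, and $Q_r=I-\Pi_r$. The next lemma is a form of the discrete Sobolev inequality used in \cite{Koc,LS}.

\begin{lemma}\label{lem:pointwise}
For $1\le n\le N$ we have $u^n\otimes u^n\le(1+T)W$. Consequently, for every linear $B:X\to X$ and every $\zeta>0$,
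\[
\|Bu^n\|^2\le(1+T)\tr(BWB^*),\qquad ((W+\zeta I)^{-1}u^n,u^n)\le1+T .
\]
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality to $(u^n,x)=(u^1,x)+\sum_{j=1}^{n-1}\dt\,(v^j,x)$ to get $(u^n,x)^2\le(1+T)(Wx,x)$. The first consequence follows by taking traces, and the second by taking $x=(W+\zeta I)^{-1}u^n$.
\end{proof}

\section{The Gramian of a Dissipative Trajectory}\label{sec:gramian}

This section contains the facts about $W$ that take the place of the Ritz projection.

\subsection{A Lyapunov Equation}

Put
\[
b=v^0-u^1,\qquad d=v^M,\qquad Z=\sum_{n=1}^M(v^n-v^{n-1})\otimes(v^n-v^{n-1}).
\]

\begin{lemma}\label{lem:lyap}
We have $f=0$ or $f=b$, and
\begin{equation}\label{eq:lyap}
AW+WA^*=b\otimes b-u^1\otimes u^1-d\otimes d-Z .
\end{equation}
\end{lemma}

\begin{proof}
If $f\neq0$, then $u^1=0$ and $b=v^0=f$. Next fix $x\in X$ and let $y_n=(v^n,x)$. In both cases of \eqref{eq:H} we have $(u^1,x)(Au^1,x)=-(u^1,x)y_0$. By \eqref{eq:v},
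\begin{align*}
2(AWx,x)&=-2(u^1,x)y_0+2\sum_{n=1}^My_n(y_{n-1}-y_n)\\
&=-2(u^1,x)y_0+y_0^2-y_M^2-\sum_{n=1}^M(y_n-y_{n-1})^2 .
\end{align*}
The first two terms sum to $(b,x)^2-(u^1,x)^2$.
\end{proof}

The operator $Z$ is due to the time stepping. We bound it by discrete interpolation.

\begin{lemma}\label{lem:Z}
We have $Z\le(64r/T)\,W+(4T\varepsilon^2/r)\,I$.
\end{lemma}

\begin{proof}
With $y_n$ as above, let $\delta_n=y_n-y_{n-1}$ and $\gamma_j=\delta_{j+1}-\delta_j$. Then
\[
\sum_{n=1}^My_n^2\le\frac{(Wx,x)}{\dt},\qquad\sum_{j=1}^{M-1}\gamma_j^2\le\dt\,\varepsilon^2\|x\|^2 .
\]
Since $1\le r\le M$ and $M\ge2$, the integer $p=\lceil\frac12\sqrt{M/r}\,\rceil$ satisfies $p\le\sqrt{M/r}$ and $p\le M/2$. For $1\le n\le M$, set $m=n$ if $n\le M/2$ and $m=n-p$ otherwise. Then $1\le m\le n\le m+p\le M$. The mean of $\delta_{m+1},\ldots,\delta_{m+p}$ is $(y_{m+p}-y_m)/p$, and it differs from $\delta_n$ by at most $\sum_{j=m}^{m+p-1}|\gamma_j|$. Hence
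\[
\delta_n^2\le\frac4{p^2}(y_m^2+y_{m+p}^2)+2p\sum_{j=m}^{m+p-1}\gamma_j^2 .
\]
Each value of $m$ occurs at most twice, so
\[
(Zx,x)=\sum_{n=1}^M\delta_n^2\le\frac{16}{p^2}\sum_{n=1}^My_n^2+4p^2\sum_{j=1}^{M-1}\gamma_j^2 .
\]
Now use $M/(4r)\le p^2\le M/r$ and $M\dt=T$.
\end{proof}

\subsection{The Final Time Term}

For $\zeta>0$ define
\begin{equation}\label{eq:kappa}
W_\zeta=W+\zeta I,\qquad R=R_\zeta=W_\zeta^{-1},\qquad\kappa=\tr(RW)=\sum_i\frac{\lambda_i}{\lambda_i+\zeta}\le r+\frac{\tau_r}{\zeta}.
\end{equation}
The number $\kappa$ is the effective dimension of the data at level $\zeta$. The definition of $W$ gives $(Rd,d)\le1/\dt$, which degenerates as $\dt\to0$. The next lemma uses $\|S\|\le1$ to bound the two quantities involving $d$ that we need. Its proof compares $W_\zeta$ with its time shift, as in the theory of displacement structure \cite{KS}.

\begin{lemma}\label{lem:final}
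For every $\zeta>0$,
\[
T\zeta\|Rd\|^2\le(1+T)\kappa,\qquad\sum_{n=1}^N\dt\,(Rd,u^n)^2\le2(1+T)^2\kappa .
\]
\end{lemma}

\begin{proof}
Let $\ell_n=(Rv^n,v^n)$ and $k_n=(Rd,v^n)$, so that $\sum_{n=1}^M\dt\,\ell_n\le\kappa$. Remove the last DQ by setting $\widetilde W=W_\zeta-\dt\,d\otimes d\ge\zeta I$. The number $\theta=1-\dt\,\ell_M=\det\widetilde W/\det W_\zeta$ lies in $(0,1]$, and
\begin{equation}\label{eq:SM}
\widetilde WRd=\theta d,\qquad\widetilde W^{-1}=R+\theta^{-1}\dt\,Rd\otimes Rd .
\end{equation}
By \eqref{eq:H}, $Su^1$ is either $0$ or $u^1+\dt\,v^1$. In both cases
\[
Su^1\otimes Su^1\le(1+\dt)(u^1\otimes u^1+\dt\,v^1\otimes v^1).
\]
Since $SS^*\le I$, it follows that
\[
S\widetilde WS^*=Su^1\otimes Su^1+\sum_{n=2}^M\dt\,v^n\otimes v^n+\zeta SS^*\le(1+\dt)W_\zeta .
\]
Taking inverses gives $S^*RS\le(1+\dt)\widetilde W^{-1}$. Evaluate this at $v^j$ and use \eqref{eq:SM}:
\[
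(1-\dt)\ell_{j+1}\le\frac{\ell_{j+1}}{1+\dt}\le\ell_j+\theta^{-1}\dt\,k_j^2,\qquad1\le j\le M-1 .
\]
Let $1\le n\le M$. Summing over $n\le j\le M-1$ and multiplying by $\theta\le1$ gives
\[
\theta\ell_M\le\ell_n+\kappa+\sum_{j=n}^{M-1}\dt\,k_j^2 .
\]
On the other hand, by \eqref{eq:SM},
\[
\theta\ell_M=(\widetilde WRd,Rd)=\zeta\|Rd\|^2+(Rd,u^1)^2+\sum_{j=1}^{M-1}\dt\,k_j^2 .
\]
The terms with $j\ge n$ cancel, and we are left with
\[
\zeta\|Rd\|^2+(Rd,u^1)^2+\sum_{j=1}^{n-1}\dt\,k_j^2\le\ell_n+\kappa .
\]
Thus $\zeta\|Rd\|^2\le\ell_n+\kappa$. Since $(Rd,u^n)=(Rd,u^1)+\sum_{j=1}^{n-1}\dt\,k_j$, we also have $(Rd,u^n)^2\le(1+T)(\ell_n+\kappa)$. Multiply both bounds by $\dt$ and sum over $1\le n\le M$. For the remaining term, Lemma \ref{lem:pointwise} gives
\[
\dt\,(Rd,u^N)^2\le\dt\,\ell_M\,(Ru^N,u^N)\le(1+T)\kappa .\qedhere
\]
\end{proof}

\subsection{A Spectral Filter}

The Lyapunov equation gives information about the operators $\zeta R_\zeta$. The Galerkin equations instead call for a function of $W$ that equals one on the discarded modes. We construct a signed average of the former that almost has this property.

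\begin{lemma}\label{lem:filter}
Let $L\ge1$ be an integer and let $a\ge\sum_{i=r+1}^{r+L}\sigma_i$. There are continuous real functions $\psi$ and $\mu$ on $(0,\infty)$ such that
\begin{align}
&\psi(\lambda)=\int_0^\infty\frac{a^2\xi^{-2}}{\lambda+a^2\xi^{-2}}\,\mu(\xi)\,d\xi,\qquad|\mu(\xi)|\le125\min\{\xi^2,\xi^{-3}\},\label{eq:f1}\\
&\lambda\psi(\lambda)^2\le400a^2\quad\text{for }\lambda>0,\label{eq:f2}\\
&|1-\psi(\lambda_i)|\le7e^{-L}\quad\text{for }r<i\le s.\label{eq:f3}
\end{align}
\end{lemma}

\begin{proof}
For $\operatorname{Re}z\ge0$ define
\[
F(z)=\frac{e^{-z}}{(1+z)^2}\prod_{i=r+1}^{r+L}\frac{a-\sigma_iz}{a+\sigma_iz},\qquad\Psi(z)=(1-F(z))^3,
\]
and let $\psi(\lambda)=\Psi(a/\sqrt\lambda)$. The factors $e^{-z}$, $(1+z)^{-1}$ and $(a-\sigma_iz)/(a+\sigma_iz)$ have modulus at most one. They differ from one by at most $|z|$, $|z|$ and $2\sigma_i|z|/a$, respectively. Hence $|1-F(z)|\le\min\{2,5|z|\}$, and
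\begin{equation}\label{eq:Psi}
|\Psi(z)|\le\min\{20|z|,125|z|^3\},\qquad|1-\Psi(z)|\le7|F(z)|\le7|1+z|^{-2}.
\end{equation}
This proves \eqref{eq:f2}. Let $r<i\le s$. If $i\le r+L$, then $F(a/\sigma_i)=0$. If $i>r+L$, then $a/\sigma_i\ge L$ and $|F(a/\sigma_i)|\le e^{-L}$. This proves \eqref{eq:f3}.

The function $\Psi(z)/z$ is bounded and analytic on the closed right half-plane, and real on the real axis. The Poisson formula for its real part gives, for $y>0$,
\[
\Psi(y)=\int_0^\infty\frac{y^2}{y^2+\xi^2}\,\mu(\xi)\,d\xi,\qquad\mu(\xi)=\frac{2}{\pi\xi}\operatorname{Im}\Psi(\mathrm{i}\xi).
\]
Take $y=a/\sqrt\lambda$. The bound on $\mu$ follows from \eqref{eq:Psi}, because $|\operatorname{Im}\Psi|\le\min\{|\Psi|,|1-\Psi|\}$.
\end{proof}

\section{Reduced Order Modeling}\label{sec:rom}

As in \cite{LS}, the ROM is the Galerkin projection of \eqref{eq:fom} onto $X_r$, started from the orthogonal projection of the initial value. That is, $u_r^n\in X_r$ and
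\begin{equation}\label{eq:rom}
\partial u_r^n+\Pi_rAu_r^{n+1}=\Pi_rf,\qquad u_r^1=\Pi_ru^1 .
\end{equation}
This has a unique solution by \eqref{eq:H}. The error $e^n=u^n-u_r^n$ satisfies
\begin{equation}\label{eq:orth}
(\partial e^n+Ae^{n+1},\chi)=0\qquad\text{for all }\chi\in X_r .
\end{equation}
We write $E=\max_{1\le n\le N}\|e^n\|$.

\subsection{Pointwise Error Bounds}

We first estimate $Ae^{n+1}$ against a single resolvent. It is essential that the bound is linear in $E$ and does not involve $\|A\|$.

\begin{lemma}\label{lem:resolvent}
Let $\zeta>0$ and $\rho=r+\zeta^{-1}(\tau_r+\varepsilon^2/r)$. Then
\[
\sum_{n=1}^M\dt\,|(Ae^{n+1},R_\zeta u^{n+1})|\le C\rho\,(1+\zeta^{-1/2}E).
\]
\end{lemma}

\begin{proof}
Write $R=R_\zeta$. Note that $\rho\ge1$, and $\rho\ge\kappa$ by \eqref{eq:kappa}. Define two seminorms and a symmetric bilinear form by
\begin{align*}
|x|_+^2&=(b,Rx)^2+2\zeta(ARx,Rx),\\
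|x|_-^2&=(u^1,Rx)^2+(d,Rx)^2+(ZRx,Rx),\\
D(x,y)&=(Ax,Ry)+(Rx,Ay).
\end{align*}
Since $RA+A^*R=R(AW_\zeta+W_\zeta A^*)R$, Lemma \ref{lem:lyap} gives $D(x,x)=|x|_+^2-|x|_-^2$. By polarization and the same lemma,
\begin{equation}\label{eq:D}
|D(x,y)|\le|x|_+|y|_++|x|_-|y|_-,\qquad|(f,Rx)|\le|x|_+ .
\end{equation}
For a sequence $w$, put $[w]_\pm^2=\sum_{n=1}^M\dt\,|w^{n+1}|_\pm^2$.

Lemma \ref{lem:Z} gives $u^1\otimes u^1+Z\le C\rho W_\zeta$, and therefore $|x|_-^2\le C\rho(Rx,x)+(Rd,x)^2$. Using Lemmas \ref{lem:pointwise} and \ref{lem:final}, and $R\le\zeta^{-1}I$, we obtain
\begin{equation}\label{eq:minus}
[u]_-^2\le C\rho,\qquad[e]_-^2\le C\rho\,\zeta^{-1}E^2+T\|Rd\|^2E^2\le C\rho\,\zeta^{-1}E^2 .
\end{equation}

Now let $w$ be either $u$ or $u_r$. Since $R$ maps $X_r$ into itself, we may test the equation for $w$ with $Rw^{n+1}$ in both cases. By \eqref{eq:D},
\[
2(\partial w^n,Rw^{n+1})+|w^{n+1}|_+^2-|w^{n+1}|_-^2=2(f,Rw^{n+1})\le2+\tfrac12|w^{n+1}|_+^2 .
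\]
We have $2\dt(\partial w^n,Rw^{n+1})\ge(Rw^{n+1},w^{n+1})-(Rw^n,w^n)$. Also $(Rw^1,w^1)\le(Ru^1,u^1)\le1+T$, because $\Pi_r$ commutes with $R$. Summing over $n$ gives $[w]_+^2\le C+2[w]_-^2$. With \eqref{eq:minus} and $u_r=u-e$, this yields
\begin{equation}\label{eq:plus}
[u]_+\le C\sqrt\rho,\qquad[e]_+\le[u]_++[u_r]_+\le C\sqrt\rho\,(1+\zeta^{-1/2}E).
\end{equation}

Finally, since $Au^{n+1}=f-v^n$,
\[
(Ae^{n+1},Ru^{n+1})=D(e^{n+1},u^{n+1})-(Re^{n+1},f)+(Re^{n+1},v^n).
\]
The last term has modulus at most $\zeta^{-1/2}E\,(Rv^n,v^n)^{1/2}$. Hence the sum in the statement is at most
\[
[e]_+[u]_++[e]_-[u]_-+\sqrt T\,[e]_++\zeta^{-1/2}E\sqrt{T\kappa},
\]
and \eqref{eq:minus} and \eqref{eq:plus} complete the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H}, let $1\le r<s$, and let $L=\lceil\log(2+T\|A\|)\rceil$. The error of the ROM \eqref{eq:rom} satisfies
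\begin{equation}\label{eq:main}
\max_{1\le n\le N}\|e^n\|^2+\sum_{n=1}^M\dt\,(Ae^{n+1},e^{n+1})\le C\bigg(r^2\Big(\sum_{i=r+1}^{r+L}\sigma_i\Big)^2+r\sum_{i>r}\sigma_i^2+\varepsilon^2\bigg),
\end{equation}
where $\varepsilon$ is defined in \eqref{eq:eps} and $C$ depends only on $T$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:filter} with
\[
a=\sum_{i=r+1}^{r+L}\sigma_i+\sqrt{\tau_r/r}+\varepsilon/r .
\]
Set $\psi(0)=1$. This choice plays no role, since every $u^n$ lies in the range of $W$. Define
\[
G=\Pi_r\psi(W)+Q_r=\psi(W)+\Theta,\qquad\Theta=Q_r(I-\psi(W)).
\]
By \eqref{eq:f2}, $\tr(GWG)\le400ra^2+\tau_r\le401ra^2$. Thus \eqref{eq:W}, Lemma \ref{lem:pointwise} and \eqref{eq:f3} give, for all $n$,
\begin{equation}\label{eq:G}
\|Gu^n\|^2+\sum_{j=1}^M\dt\,\|Gv^j\|^2\le Cra^2,\qquad\|\Theta u^n\|\le Ce^{-L}\sqrt r\,a .
\end{equation}

The range of $I-G$ lies in $X_r$, so $\chi=e^{n+1}-Gu^{n+1}$ is allowed in \eqref{eq:orth}. Multiply by $\dt$ and sum over $1\le n<k$, where $k\le N$. This gives
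\begin{equation}\label{eq:energy}
\tfrac12\|e^k\|^2+\sum_{n=1}^{k-1}\dt\,(Ae^{n+1},e^{n+1})\le\tfrac12\|e^1\|^2+I_1+I_2+I_3,
\end{equation}
where $\|e^1\|^2\le\tau_r\le ra^2$ and
\begin{gather*}
I_1=\sum_{n=1}^{k-1}\dt\,(\partial e^n,Gu^{n+1}),\qquad I_2=\sum_{n=1}^{k-1}\dt\,(Ae^{n+1},\Theta u^{n+1}),\\
I_3=\sum_{n=1}^{k-1}\dt\,(Ae^{n+1},\psi(W)u^{n+1}).
\end{gather*}
Summation by parts and \eqref{eq:G} give
\[
I_1=(e^k,Gu^k)-(e^1,Gu^1)-\sum_{n=1}^{k-1}\dt\,(e^n,Gv^n)\le C\sqrt r\,aE .
\]
Since $T\|A\|e^{-L}\le1$, \eqref{eq:G} also gives $I_2\le C\sqrt r\,aE$.

For $I_3$, use \eqref{eq:f1} to write $\psi(W)u^{n+1}=\int_0^\infty\zeta R_\zeta u^{n+1}\mu(\xi)\,d\xi$ with $\zeta=a^2/\xi^2$. For this $\zeta$ we have $\rho\le r(1+\xi^2)$ in Lemma \ref{lem:resolvent}, by the choice of $a$. Therefore
\[
I_3\le Cr\int_0^\infty\frac{a^2}{\xi^2}\,(1+\xi^2)\Big(1+\frac{\xi E}{a}\Big)\min\{\xi^2,\xi^{-3}\}\,d\xi\le Cr(a^2+aE).
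\]
The right side of \eqref{eq:energy} is thus at most $Cr(a^2+aE)$ for every $k$. Maximizing over $k$ gives $E\le Cra$. Substituting this back, the left side of \eqref{eq:main} is at most $Cr^2a^2$, which is the claim.
\end{proof}

The Cauchy--Schwarz inequality and $\tau_r\le(\sum_{i>r}\sigma_i)^2$ give two simpler forms. The first uses the usual POD tail. In the second, $\|A\|$ does not appear.

\begin{corollary}\label{cor:tails}
Under the assumptions of Theorem \ref{thm:main}, the left side of \eqref{eq:main} is bounded by each of
\[
C\Big(r^2L\sum_{i>r}\lambda_i+\varepsilon^2\Big)\qquad\text{and}\qquad C\Big(r\sum_{i>r}\sigma_i+\varepsilon\Big)^2 .
\]
\end{corollary}

For the convection-diffusion operator \eqref{eq:cdr}, these results bound both $\max_n\|e^n\|_{L^2}^2$ and $\nu\sum_n\dt\,\|\nabla e^{n+1}\|_{L^2}^2$, with no gradients of modes and no inverse powers of $\nu$. The singular values and $\varepsilon$ are properties of the trajectory, and they may of course depend on $\nu$. For bounded coefficients and quasi-uniform meshes of size $h$ we have $L=O(|\log h|)$.

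Decay of the singular values passes directly to the ROM. If $\sigma_i\le Be^{-\alpha i}$ with $\alpha>0$, then $E\le C(Bre^{-\alpha r}/\alpha+\varepsilon)$. If $\sigma_i\le Bi^{-\alpha}$ with $\alpha>1$, then $E\le C(BLr^{1-\alpha}+\varepsilon)$.

\begin{remark}
For less regular data one can use $Z\le(\tr Z)I$ in place of Lemma \ref{lem:Z}. The same proof then gives \eqref{eq:main} with $\varepsilon^2$ replaced by $r\dt\sum_{n=1}^M\dt\,\|Av^n\|^2$.

Some time discretization term is necessary. Fix $N$ and take $A=\operatorname{diag}(1,\Lambda)$, $f=0$, $u^1=(1,\delta)$ with $\delta>0$, and $r=1$. Then $\sigma_2^2\le W_{22}\le\delta^2(1+1/\dt)$. As $\Lambda\to\infty$, the matrix $W$ converges and $W_{12}$ has a positive limit, so $(A\varphi_1,\varphi_1)\to\infty$. Hence $u_r^2\to0$ and $\|e^2\|\to1/(1+\dt)$, however small $\delta$ is.
\end{remark}

The bound also covers trajectories that were not used to compute the basis.

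\begin{corollary}\label{cor:inputs}
Assume \eqref{eq:H} with $u^1=0$. Keep the space $X_r$, and replace $f$ by $g^{n+1}f$ in \eqref{eq:fom} and \eqref{eq:rom}, where $g^2,\ldots,g^N\in\R$. With $g^1=0$, the resulting error $e_g^n$ satisfies
\[
\max_n\|e_g^n\|\le C\Big(r\sum_{i=r+1}^{r+L}\sigma_i+\sqrt{r\tau_r}+\varepsilon\Big)\sum_{j=1}^M|g^{j+1}-g^j| .
\]
\end{corollary}

\begin{proof}
Both models are linear and time invariant, so $e_g^n=\sum_{j=1}^{n-1}(g^{j+1}-g^j)\,e^{n-j+1}$.
\end{proof}

\subsection{Comparison with Standard POD}

Since $\cE(X_r)=\tau_r$, an optimal-I bound states that the squared ROM error is at most a constant times the value of $\cE$ on the ROM space. Standard POD has this property for every unforced dissipative problem.

\begin{theorem}\label{thm:standard}
Assume \eqref{eq:H} with $f=0$. Let $Y$ be spanned by the first $r$ standard POD modes of $u^2,\ldots,u^N$ with equal weights. The error $\hat e^n$ of the ROM \eqref{eq:rom}, with $Y$ in place of $X_r$, satisfies
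\[
\max_{1\le n\le N}\|\hat e^n\|^2\le(3+5T)\,\cE(Y).
\]
\end{theorem}

\begin{proof}
Let $(\hat\lambda_i,\hat\varphi_i)$ be the ordered eigenpairs of $\sum_{n=1}^M\dt\,u^{n+1}\otimes u^{n+1}$. For every linear $B$,
\begin{equation}\label{eq:trace}
\sum_{n=1}^M\dt\,(Bu^{n+1},u^{n+1})=\sum_i\hat\lambda_i(B\hat\varphi_i,\hat\varphi_i).
\end{equation}
Let $Q=I-\Pi_Y$ and write $\hat e^n=\eta^n-\phi^n$, where $\eta^n=Qu^n$, $\phi^n\in Y$ and $\phi^1=0$. The right side of \eqref{eq:trace} is the same for $B=QAQ$ and $B=QA$. Hence
\[
\sum_{n=1}^M\dt\,(A\eta^{n+1},\eta^{n+1})=-\sum_{n=1}^M\dt\,(\partial\eta^n,\eta^{n+1})\le\tfrac12\|\eta^1\|^2\le\tfrac12\cE(Y).
\]
Next use \eqref{eq:trace} twice, with $\hat\lambda_j\le\hat\lambda_i$ for $i\le r<j$ in between:
\begin{align*}
\sum_{n=1}^M\dt\,\|\Pi_YA^*\eta^{n+1}\|^2&=\sum_{i\le r<j}\hat\lambda_j(A\hat\varphi_i,\hat\varphi_j)^2\\
&\le\sum_i\hat\lambda_i\|QA\hat\varphi_i\|^2=\sum_{n=1}^M\dt\,\|Q\partial u^n\|^2\le\cE(Y).
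\end{align*}
Testing the error equation with $\phi^{n+1}=\eta^{n+1}-\hat e^{n+1}$ gives
\[
(\partial\phi^n,\phi^{n+1})=(A\hat e^{n+1},\phi^{n+1})\le(A\eta^{n+1},\eta^{n+1})-(\phi^{n+1},\Pi_YA^*\eta^{n+1}).
\]
Thus $\Phi=\max_n\|\phi^n\|$ satisfies $\Phi^2\le\cE(Y)+2\Phi\sqrt{T\cE(Y)}$, and so $\Phi^2\le(2+4T)\cE(Y)$. Finally, $\|\hat e^n\|^2=\|\eta^n\|^2+\|\phi^n\|^2$, and $\|\eta^n\|^2\le(1+T)\cE(Y)$ by Lemma \ref{lem:pointwise}.
\end{proof}

The quantity $\cE(Y)$ can be computed from the snapshots. Since $\cE(Y)\ge\tau_r$, the theorem does not say that standard POD always gives the smaller error.

\subsection{Optimality}

We return to the space $X_r$. The following result is proved in Section \ref{sec:examples}.

\begin{theorem}\label{thm:sharp}
Let $T=1$ and $f=0$. There is an absolute constant $c>0$ such that the following hold, with operators that satisfy $(Ax,x)\ge0$.
\begin{enumerate}
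\item[(i)] For every integer $k\ge5$ there are $X$, $A$ and $u^1$, with $\dim X=k+1$ and $2^k\le\|A\|\le2^{k+2}$, such that for $r=1$ and all large $N$,
\[
\max_n\|e^n\|^2\ge c\,k\,(\tau_1+\varepsilon^2).
\]
\item[(ii)] For every $r=6m+5$ with integer $m\ge64$ there are $X$, a normal operator $A$, and $u^1$, with $\dim X=r+1$, such that for all large $N$,
\[
\max_n\|e^n\|\ge c\,r\,(\sigma_{r+1}+\varepsilon).
\]
\item[(iii)] There are a fixed block diagonal normal operator on $\ell^2$ and a fixed initial value in the domain of all its powers with the following property. For every $j$ there are a truncation to finitely many blocks, a time step, and a dimension $r$ for which
\[
\max_n\|e^n\|^2\ge j\,(\tau_r+\dt^2).
\]
\end{enumerate}
In each case $s=\dim X$.
\end{theorem}

By (i), the number $L$ in Theorem \ref{thm:main} or Corollary \ref{cor:tails} cannot be replaced by a quantity that is $o(\log\|A\|)$. By (ii), the factor $r^2$ in \eqref{eq:main} cannot be replaced by $o(r^2)$. The definition of optimal-I in \cite{Koc,LS} lets the constant depend on the problem and its solution, and (iii) shows that even this property does not extend to all dissipative equations. The operators in these examples are not symmetric, so they give no lower bound for the heat equation.

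\section{Examples}\label{sec:examples}

Throughout this section $T=1$ and $f=0$.

\subsection{Two Limits}

We first pass to continuous time, where
\[
u'+Au=0,\qquad W=u(0)\otimes u(0)+\int_0^1u'\otimes u'\,dt,\qquad u_r'+\Pi_rAu_r=0,\quad u_r(0)=\Pi_ru(0),
\]
and $e=u-u_r$. Fix $X$, $A$ and $u^1=u(0)$, and let $N\to\infty$. The discrete Gramian converges to $W$, and $\varepsilon\to0$ by \eqref{eq:eps}. If $\lambda_r>\lambda_{r+1}$ for $W$, the POD projections converge as well. Convergence of backward Euler then gives $\max_n\|e^n\|\to\max_t\|e(t)\|$. It therefore suffices to construct continuous time examples with $W$ invertible and $\lambda_r>\lambda_{r+1}$.

To make the discarded modes explicit, we let one part of the solution be much larger than the rest. Give $H^1(0,1)$ the inner product
\[
\langle p,q\rangle=p(0)q(0)+\int_0^1p'q'\,dt .
\]
Let $X=Y_0\oplus Y_1$ be an orthogonal sum, and let $m_0=\dim Y_0$. Let $y$ and $z$ be two solutions of $u'+Au=0$, and suppose that the values of $y$ span $Y_0$. Define
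\[
\cY=\{(y(\cdot),x):x\in X\},\qquad Jx=(I-P_{\cY})(z(\cdot),x)\quad\text{for }x\in Y_1,
\]
where $P_\cY$ is the orthogonal projection of $H^1(0,1)$ onto $\cY$.

\begin{lemma}\label{lem:limit}
Let $u=\beta y+z$ and $r\ge m_0$. Along some sequence $\beta\to\infty$ the following hold. We have $\lambda_{m_0}\to\infty$, and the pairs $(\lambda_{m_0+j},\varphi_{m_0+j})$, $j\ge1$, converge to a complete ordered set of eigenpairs of $J^*J$, with eigenvectors $\chi_j$. Moreover $\liminf\|e(1)\|\ge\|\phi(1)\|$, where
\[
\phi'+\Pi A\phi=\Pi A\eta,\qquad\phi(0)=0,\qquad\eta(t)=\sum_{j>r-m_0}(J\chi_j)(t)\,\chi_j,
\]
and $\Pi$ projects onto the orthogonal complement of $\{\chi_j\}_{j>r-m_0}$.
\end{lemma}

\begin{proof}
Let $K_yx=(y(\cdot),x)$, define $K_z$ likewise, and put $K=\beta K_y+K_z$. Then $W=K^*K$ and $\ker K_y=Y_1$. The perturbation inequality for singular values gives $\sigma_{m_0}\to\infty$ and $\sigma_{m_0+1}\le\|K_z\|$.

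For $i=m_0+j$ the functions $K\varphi_i$ are thus bounded in a fixed finite dimensional space. Along a sequence, $\varphi_i\to\chi_j$ and $K\varphi_i\to w_j$. Since $K_y\varphi_i=\beta^{-1}(K-K_z)\varphi_i\to0$, the $\chi_j$ form an orthonormal basis of $Y_1$. Also $w_j-K_z\chi_j\in\cY$. Dividing the identity
\[
\langle K\varphi_i,Kx\rangle=\lambda_i(\varphi_i,x)
\]
by $\beta$ shows that $w_j\perp\cY$, so $w_j=J\chi_j$. The same identity with $x\in Y_1$ gives $J^*J\chi_j=(\lim\lambda_i)\chi_j$.

It follows that $\Pi_r\to\Pi$, and that $Q_ru=\sum_{i>r}(K\varphi_i)\varphi_i\to\eta$ uniformly. The function $\phi_\beta=u_r-\Pi_ru$ solves $\phi_\beta'+\Pi_rA\phi_\beta=\Pi_rAQ_ru$ with $\phi_\beta(0)=0$. Hence $\phi_\beta\to\phi$, and $\|e(1)\|\ge\|\phi_\beta(1)\|$.
\end{proof}

\subsection{Advection into a Reservoir}

The first example is transport on a half-line, with the outflow feeding one scalar unknown. It uses many separated time scales, the mechanism behind known extremal examples for balanced truncation \cite{Enns,Glover}.

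\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Let $Y_0=\R$, and let $Y_1\subset L^2(0,\infty)$ be spanned by $g_j(x)=e^{-2^jx}$, $1\le j\le k$. Define
\[
A(\xi,g)=(\tfrac12\xi-g(0),\,-g').
\]
Then $(A(\xi,g),(\xi,g))=\frac12(\xi-g(0))^2\ge0$. The eigenvalues are $\frac12,2,4,\ldots,2^k$. They are real, so $A$ is triangular in some orthonormal basis. With the Frobenius norm $\|\cdot\|_F$, this gives
\[
2^k\le\|A\|\le\|A\|_F\le\|A+A^*\|_F\le\tr(A+A^*)\le2^{k+2}.
\]

Let $p(t)=e^{-t/2}$ and $y=(p,0)$. Let $z$ be the solution with $z(0)=(0,\sum_jg_j)$. Its $Y_1$ component is $z_1(t)=\sum_je^{-2^jt}g_j$. Apply Lemma \ref{lem:limit} with $r=m_0=1$. The map $J$ is injective, because distinct exponentials are linearly independent. The limit of $\tau_1$ is
\[
\tr(J^*J)\le\|z_1(0)\|^2+\int_0^1\|z_1'\|^2dt\le\sum_{i,j=1}^k\Big(\frac1{2^i+2^j}+\frac{2^{i+j}}{(2^i+2^j)^2}\Big)\le3+3k .
\]
We have $\eta(t)=\sum_j(e^{-2^jt}-c_jp(t))\,g_j$, where $c_j=\langle e^{-2^jt},p\rangle/\langle p,p\rangle\ge4/5$. Hence $\phi$ is a scalar function with
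\[
\phi'+\tfrac12\phi=\sum_{j=1}^k(c_jp-e^{-2^jt}),\qquad\phi(1)\ge\tfrac45e^{-1/2}k-1\ge k/4 .
\]
For a suitable large $\beta$ we obtain $\|e(1)\|^2\ge k\tau_1/100$, with $W$ invertible and $\lambda_1>\lambda_2$.
\end{proof}

\subsection{Systems of Oscillators}

In this subsection, $(\cdot,\cdot)$, $\|\cdot\|$ and the orthogonal projections $P_\cF$ refer to $L^2(0,1)$ when applied to functions of $t$. Call a space $\cF$ \emph{admissible} if it is spanned by the real and imaginary parts of finitely many functions $e^{-\alpha t}$ with $\alpha\ne0$ and $\operatorname{Re}\alpha\ge0$. Differentiation maps such a space onto itself, and $1\notin\cF$.

We associate with $\cF$ a block diagonal normal matrix satisfying $(Ax,x)\ge0$. It has one block $(0)$, a block $(\alpha)$ for each real exponent, and a block
\[
\begin{pmatrix}\operatorname{Re}\alpha&-\operatorname{Im}\alpha\\ \operatorname{Im}\alpha&\operatorname{Re}\alpha\end{pmatrix}
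\]
for each conjugate pair. A solution of $y'+Ay=0$ that is nonzero in every block will be called a \emph{realization} of $\cF$. Its coordinates form a basis of $\R+\cF$.

\begin{lemma}\label{lem:osc}
Let $\cF$ and $\cG$ be admissible, and let $p=(I-P_\cF)(1-t)$ and $q=(I-P_\cG)1$. Then $|q(0)|=|q(1)|$. Suppose that
\[
0<\Gamma<|q(0)|\,(|p(0)|+|p(1)|).
\]
Then there are arbitrarily large $\omega$ with the following property. Let $y$ be any realization of
\[
\cF_\omega=\cF+\cG\cos\omega t+\cG\sin\omega t,
\]
and append a skew $2\times2$ block with solution $z=\omega^{-1}(\sin\omega t,\cos\omega t)$. For arbitrarily large $\beta$, the solution $u=y+z/\beta$ with $r=\dim X-1$ satisfies $\lambda_r>\lambda_{r+1}>0$ and $\|e(1)\|>\Gamma\sigma_{r+1}$.
\end{lemma}

\begin{proof}
Since $q'\in\cG$ and $q\perp\cG$, we have $q(1)^2-q(0)^2=2(q,q')=0$.

The space $\cF_\omega$ is admissible for large $\omega$. The conclusion is unchanged if $u$ is multiplied by $\beta$, so Lemma \ref{lem:limit} applies with $Y_1=\R^2$, $\cY=\R+\cF_\omega$ and $r=m_0+1$. For $\chi=(\cos\theta,\sin\theta)$ we have $(z,\chi)=\omega^{-1}\sin(\omega t+\theta)$. The space $\cY$ consists of all antiderivatives of elements of $\cF_\omega$. Therefore
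\[
(J\chi)(0)=0,\qquad(J\chi)'=g_\theta:=(I-P_{\cF_\omega})\cos(\omega t+\theta).
\]
The discarded vector $\chi_2$ corresponds to a phase $\theta$ that minimizes $\|g_\theta\|$, and $\sigma_{r+1}\to\|g_\theta\|$. Since $A\chi_2=\pm\omega\chi_1$ and $\Pi A\chi_1=0$, the function $\phi$ is $\pm\omega\chi_1\int_0^tJ\chi_2$. Thus
\begin{equation}\label{eq:phi1}
\|\phi(1)\|=\omega\,|(1-t,g_\theta)|=\omega\,|(p,g_\theta)| .
\end{equation}

We now let $\omega\to\infty$, with all estimates uniform in $\theta$. Put $\tilde g_\theta=q\cos(\omega t+\theta)$, so that $g_\theta=(I-P_{\cF_\omega})\tilde g_\theta$. Take an orthonormal basis of $\cF$, together with an orthonormal basis of $\cG$ multiplied by $\sqrt2\cos\omega t$ and by $\sqrt2\sin\omega t$. These functions span $\cF_\omega$, and integration by parts shows that their Gram matrix is $I+O(\omega^{-1})$. Their inner products with $p$ and with $\tilde g_\theta$ are $O(\omega^{-1})$, because $p\perp\cF$ and $q\perp\cG$. So $P_{\cF_\omega}p$ and $P_{\cF_\omega}\tilde g_\theta$ have norm $O(\omega^{-1})$. Replacing $g_\theta$ by $\tilde g_\theta$ therefore changes $\|g_\theta\|^2$ and $(p,g_\theta)$ by $O(\omega^{-2})$. Integrating by parts again,
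\begin{align*}
\|g_\theta\|^2&=\tfrac12\|q\|^2+\frac{q(0)^2}{4\omega}\big(\sin(2\omega+2\theta)-\sin2\theta\big)+O(\omega^{-2}),\\
\omega\,(p,g_\theta)&=p(1)q(1)\sin(\omega+\theta)-p(0)q(0)\sin\theta+O(\omega^{-1}).
\end{align*}
Take $\omega\in\pm\pi/2+2\pi\mathbb N$. The difference of sines in the first line is then $-2\sin2\theta$. For large $\omega$ the two eigenvalues of $J^*J$ are therefore distinct and positive, and the minimizing phase tends to $\pi/4$ modulo $\pi$. Also $\sin(\omega+\theta)=\pm\cos\theta$. Choose the sign so that the two terms in the second line do not cancel. By \eqref{eq:phi1},
\[
\frac{\|\phi(1)\|}{\|g_\theta\|}\longrightarrow\frac{|q(0)|\,(|p(0)|+|p(1)|)}{\|q\|},
\]
and this exceeds $\Gamma$ because $0<\|q\|\le1$.
\end{proof}

It remains to find admissible spaces for which $p$ and $q$ have large boundary values.

\begin{lemma}\label{lem:jump}
Let $\cG_m$ be spanned by $e^{-\sqrt m\,t}$ and by $\cos2\pi jt$ and $\sin2\pi jt$ for $1\le j\le m$. Then $q=(I-P_{\cG_m})1$ and $p=(I-P_{\cG_m})(1-t)$ satisfy
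\[
|q(0)|\ge\sqrt m/4,\qquad|p(0)|+|p(1)|\ge\sqrt m/4-1 .
\]
\end{lemma}

\begin{proof}
Write $[w]=w(0)-w(1)$ and $\gamma=\sqrt m$. The function $e^{-\gamma t}/(1-e^{-\gamma})$ has Fourier coefficients $(\gamma+2\pi\mathrm{i}j)^{-1}$. Let $g$ be this function with the Fourier modes $0<|j|\le m$ removed. Then $[g]=1$, and $\cG_m$ is the orthogonal sum of $\R g$ and a space of periodic functions. Hence, for smooth $w$,
\[
[(I-P_{\cG_m})w]=[w]-(w,g)/\|g\|^2 .
\]
Let $\Sigma=\sum_{|j|>m}(\gamma^2+4\pi^2j^2)^{-1}\le1/m$. Parseval's identity gives
\[
\|g\|^2=\frac1{\gamma^2}+\Sigma\le\frac2m,\qquad(1,g)=\frac1\gamma,\qquad(1-t,g)=\frac1{2\gamma}+\Sigma .
\]
Thus $|[q]|\ge\sqrt m/2$ and $|[p]|\ge\sqrt m/4-1$. Now use $|q(0)|=|q(1)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Take $\cF=\cG=\cG_m$ in Lemma \ref{lem:osc}. For large $\omega$ we have $\dim\cF_\omega=6m+3$, so $\dim X=6m+6$ and $r=6m+5$. For $m\ge64$, Lemma \ref{lem:jump} gives $|q(0)|(|p(0)|+|p(1)|)\ge m/32$. We may therefore take $\Gamma=m/33$.
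\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(iii)]
For any admissible $\cF$, the function $p=(I-P_\cF)(1-t)$ does not vanish at both endpoints. Indeed, let $q_0=(I-P_\cF)1\neq0$. Both $p'+1$ and $q_0'$ lie in $\cF$, so
\[
p(1)q_0(1)-p(0)q_0(0)=(p',q_0)+(p,q_0')=-\|q_0\|^2\ne0 .
\]

We construct realizations $u^{(j)}$ inductively, starting from $u^{(0)}=1$ and $\cF=\{0\}$. Suppose that $u^{(j-1)}$ realizes $\cF$. By the observation above and Lemma \ref{lem:jump}, Lemma \ref{lem:osc} applies with $\Gamma=2j$ and $\cG=\cG_m$ once $m$ is large. Obtain $y$ by appending the required blocks to $u^{(j-1)}$, and let $u^{(j)}=y+z/\beta$. For large $\omega$ this is again a realization of an admissible space.

The amplitudes of the new blocks may be as small as we like. Choose them so that the new part $w_j$ of the initial value satisfies $\|A^kw_j\|\le2^{-j}$ for $0\le k\le j$. All the blocks together define a normal operator on $\ell^2$ and an initial value in the domain of each of its powers. The truncation at stage $j$ has solution $u^{(j)}$, and its ROM error satisfies $\|e(1)\|^2>4j^2\tau_r>0$. For large $N$, the discrete problem then has $\dt^2\le\tau_r$ and $\max_n\|e^n\|^2\ge2j\tau_r$.
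\end{proof}

\section{Conclusions}

For autonomous linear dissipative equations that are unforced or started from rest, the singular values of the first snapshot and the DQs control the pointwise error of the unstabilized Galerkin ROM, up to a time discretization term. The constant depends only on the final time. The usual eigenvalue tail is not by itself a valid bound in this class: the error can exceed its square root by a factor of order $r$, or of order $\sqrt{\log\|A\|}$. Theorem \ref{thm:main} shows that the loss is never worse than the product of these two factors.

Our examples attain the two losses separately. We have not shown that they can occur together, or that the middle term in \eqref{eq:main} is sharp. The examples are worst cases and we report no computations, so the size of the losses for typical finite element data remains to be studied. Nonlinear equations and time dependent operators also remain open, since their Gramians need not satisfy \eqref{eq:lyap}.

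\begin{thebibliography}{99}

\bibitem{ACR} M.~Aza\"iez, T.~Chac\'on Rebollo, and S.~Rubino. Streamline derivative projection-based POD-ROM for convection-dominated flows. Part I: Numerical analysis. arXiv:1711.09780, 2017.

\bibitem{BI} F.~Ballarin and T.~Iliescu. A priori error bounds for POD-ROMs for fluids: A brief survey. arXiv:2409.00621, 2024.

\bibitem{CGS} D.~Chapelle, A.~Gariah, and J.~Sainte-Marie. Galerkin approximation with proper orthogonal decomposition: new error estimates and illustrative examples. \emph{ESAIM Math. Model. Numer. Anal.}, 46(4):731--757, 2012.

\bibitem{Enns} D.~F. Enns. Model reduction with balanced realizations: An error bound and a frequency weighted generalization. In \emph{Proc. 23rd IEEE Conference on Decision and Control}, pages 127--132, 1984.

\bibitem{GGN} B.~Garc\'ia-Archilla, A.~Garc\'ia-Mascaraque, and J.~Novo. Computational study of proper orthogonal decomposition methods for parametric approximations. arXiv:2609.02583, 2026.

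\bibitem{GJN1} B.~Garc\'ia-Archilla, V.~John, and J.~Novo. POD-ROMs for incompressible flows including snapshots of the temporal derivative of the full order solution. arXiv:2206.09123, 2022.

\bibitem{GJN2} B.~Garc\'ia-Archilla, V.~John, and J.~Novo. Second order error bounds for POD-ROM methods based on first order divided differences. \emph{Appl. Math. Lett.}, 146:108836, 2023.

\bibitem{GN} B.~Garc\'ia-Archilla and J.~Novo. Pointwise error bounds in POD methods without difference quotients. arXiv:2407.17159, 2024.

\bibitem{GJ} W.~Gawronski and J.~Juang. Model reduction in limited time and frequency intervals. \emph{Int. J. Syst. Sci.}, 21(2):349--376, 1990.

\bibitem{Giere} S.~Giere, T.~Iliescu, V.~John, and D.~Wells. SUPG reduced order models for convection-dominated convection-diffusion-reaction equations. \emph{Comput. Methods Appl. Mech. Engrg.}, 289:454--474, 2015.

\bibitem{Glover} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Internat. J. Control}, 39(6):1115--1193, 1984.

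\bibitem{IW13} T.~Iliescu and Z.~Wang. Variational multiscale proper orthogonal decomposition: convection-dominated convection-diffusion-reaction equations. \emph{Math. Comp.}, 82(283):1357--1378, 2013.

\bibitem{IW14} T.~Iliescu and Z.~Wang. Are the snapshot difference quotients needed in the proper orthogonal decomposition? \emph{SIAM J. Sci. Comput.}, 36(3):A1221--A1250, 2014.

\bibitem{JS} A.~Janes and J.~R. Singler. A new proper orthogonal decomposition method with second difference quotients for the wave equation. arXiv:2309.03375, 2023.

\bibitem{KS} T.~Kailath and A.~H. Sayed. Displacement structure: theory and applications. \emph{SIAM Rev.}, 37(3):297--386, 1995.

\bibitem{Koc} B.~Koc, S.~Rubino, M.~Schneier, J.~R. Singler, and T.~Iliescu. On optimal pointwise in time error bounds and difference quotients for the proper orthogonal decomposition. \emph{SIAM J. Numer. Anal.}, 59(4):2163--2196, 2021.

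\bibitem{KO} T.~Kostova-Vassilevska and G.~M. Oxberry. Model reduction of dynamical systems by proper orthogonal decomposition: error bounds and comparison of methods using snapshots from the solution and the time derivatives. \emph{J. Comput. Appl. Math.}, 330:553--573, 2018.

\bibitem{KV} K.~Kunisch and S.~Volkwein. Galerkin proper orthogonal decomposition methods for parabolic problems. \emph{Numer. Math.}, 90(1):117--148, 2001.

\bibitem{LS} S.~K. Locke and J.~R. Singler. A new approach to proper orthogonal decomposition with difference quotients. arXiv:2106.10224, 2021. Published as S.~Eskew and J.~R. Singler, \emph{Adv. Comput. Math.}, 49(2):13, 2023.

\bibitem{Moore} B.~C. Moore. Principal component analysis in linear systems: Controllability, observability, and model reduction. \emph{IEEE Trans. Automat. Control}, 26:17--32, 1981.

\bibitem{Redmann} M.~Redmann. An $L^2_T$-error bound for time-limited balanced truncation. arXiv:1907.05478, 2019.

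\bibitem{Rowley} C.~W. Rowley. Model reduction for fluids, using balanced proper orthogonal decomposition. \emph{Internat. J. Bifur. Chaos Appl. Sci. Engrg.}, 15(3):997--1013, 2005.

\bibitem{Singler} J.~R. Singler. New POD error expressions, error bounds, and asymptotic results for reduced order models of parabolic PDEs. \emph{SIAM J. Numer. Anal.}, 52(2):852--876, 2014.

\end{thebibliography}

\end{document}
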